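\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cqa}[1]{\textup{\textsc{Certainty}}(#1)}
\newcommand{\key}{\mathrm{key}}
\newcommand{\vars}{\mathrm{vars}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\introparagraph}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title{A Tetrachotomy on the Complexity of Consistent Query Answering for Bounded Key-Groups and Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
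For a boolean conjunctive query without self-joins, consistent query answering under primary keys is known to be in FO, L-complete or coNP-complete. We determine when these lower bounds survive two restrictions on the data. Each relation receives its own bound on the number of tuples that share a key, and an arbitrary set of degree constraints may be imposed. For every such query, every choice of key-group bounds, and every sufficiently large degree bound, we prove that the data complexity is in FO, L-complete, NL-complete or coNP-complete. The case that applies can be decided in polynomial time. In particular, we find the exact key-group sizes at which each query becomes coNP-hard. When the database is the union of two consistent sources, some coNP-complete queries become NL-complete, while others remain coNP-complete.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A database assembled from several sources may violate its key constraints, even when each source satisfies them. In {\em consistent query answering}~\cite{ABC99}, such a database stands for the set of its {\em repairs}. For primary keys, the tuples of a relation that share a key form a {\em key-group}, and a repair keeps one tuple from each key-group. For a fixed boolean query $Q$, the problem $\cqa{Q}$ is to decide whether $Q$ holds in all repairs of a given instance.

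Koutris and Suciu~\cite{KS14} proved that $\cqa{Q}$ is in PTIME or coNP-complete for conjunctive queries without self-joins whose atoms have simple keys. Hardness is caused by two atoms that are {\em coupled} but not {\em source-equivalent}. Koutris and Wijsen~\cite{KW17,KW19} extended the dichotomy to arbitrary keys and refined it into FO, L-complete and coNP-complete.

The hardness proof of~\cite{KS14} needs only mild violations: one relation has key-groups of size three, another has key-groups of size two, and the rest are consistent. Can the three be lowered to two? The question has a direct meaning, since the instances with key-groups of size at most two are exactly the unions of two consistent instances. Consider the queries
\begin{align*}
Q_1 &= R(\ul{x},y),\ S(\ul{z},y),\\
Q_2 &= R(\ul{x},y),\ S(\ul{z},y),\ T(\ul{y},w),\\
Q_3 &= R(\ul{x},y),\ S(\ul{z},y),\ T(\ul{w},x).
\end{align*}
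All three are coNP-complete because of the pair $R,S$. With key-groups of size at most two, however, falsifying $Q_1$ is a \textsc{2Sat} problem. We will see that $Q_1$ and $Q_2$ become NL-complete, whereas $Q_3$ remains coNP-complete. A condition on one pair of atoms no longer explains the complexity.

In this paper we answer the question in a general setting. The distinction in~\cite{KS14} between consistent and inconsistent relations is refined into a bound $b(R)\in\{1,2,\dots,\infty\}$ on the size of the key-groups of each relation $R$. We also allow any set $\Sigma$ of {\em degree constraints}. Such a constraint says that, in one relation, each value of some attributes occurs with at most $d$ values of some other attributes. Bounded-degree databases and attributes with boundedly many values are special cases. We denote the restricted problem by $\cqa{Q,b,\Sigma,d}$.

\begin{theorem}
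\label{th:intro}
Let $Q$ be a boolean conjunctive query without self-joins, with arbitrary arities and primary keys. For every $b$ and $\Sigma$, and all sufficiently large $d$, the problem $\cqa{Q,b,\Sigma,d}$ is in FO, L-complete, NL-complete or coNP-complete. The case depends only on $(Q,b,\Sigma)$ and can be decided in polynomial time.
\end{theorem}

The criterion is simplest without degree constraints. The {\em coupling graph} has as vertices the atoms with $b(R)\ge2$, and it joins two atoms if they attack each other in the sense of~\cite{KW17}. A set of atoms is {\em mixed} if its atoms are not all source-equivalent, that is, if their keys do not all determine each other. Its {\em weight} is $\sum_R (b(R)-1)$.

\begin{corollary}
\label{cor:groups}
Let $Q$ be as above and $\Sigma=\emptyset$. The problem is coNP-complete if the coupling graph has a mixed connected component of weight at least $3$. Otherwise, it is NL-complete if some component is mixed, L-complete if no component is mixed but the graph has an edge, and in FO if the graph has no edge.
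\end{corollary}

Thus, on the union of two consistent sources, a query is coNP-complete if some mixed component has at least three atoms, and it is in NL otherwise.

\begin{example}
In $Q_2$ the atom $T$ is isolated in the coupling graph. Hence $Q_2$ is NL-complete when $b(R)=b(S)=2$, even if $b(T)=\infty$. It becomes coNP-complete as soon as either $b(R)$ or $b(S)$ is raised to $3$. In $Q_3$ the atom $S$ is coupled with both $R$ and $T$, so the weight is already $3$ when all bounds are $2$.
\end{example}

Degree constraints make both directions of the proof harder. On the algorithmic side, they can split a component of the coupling graph into parts that exchange only a bounded amount of information. On the hardness side, a reduction can no longer give a constant value to each variable that it does not need, because that value would have unbounded degree. Our reduction therefore lets a whole set of atoms take turns violating their keys.

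Section~\ref{sec:prelim} gives the definitions, and Section~\ref{sec:theorem} states the full criterion. We prove the upper bounds in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $Q$ is a boolean conjunctive query without self-joins, $V$ is its set of variables, and $|Q|$ is its number of atoms. We identify an atom with its relation name $R$, and write $\key(R)\subseteq\vars(R)$ for its key variables and its variables. Keys may be empty. Atoms contain no constants and no repeated variables (see Appendix~\ref{sec:simplify}).

An {\em answer} on an instance $I$ is a valuation $t$ of $V$ such that $t(R)\in R^I$ for every atom $R$. The set of answers is $Q^f(I)$. We write $I\vDash Q$, and call $I$ {\em certain}, if every repair of $I$ has an answer.

\subsection{Bounded Instances}

Each atom has a bound $b(R)\in\{1,2,\dots,\infty\}$. The atom is {\em consistent} if $b(R)=1$ and {\em inconsistent} otherwise. A {\em degree constraint} has the form $R:X\to Y$ with $X,Y\subseteq\vars(R)$.

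\begin{definition}[Admissible Instance]
Let $\Sigma$ be a set of degree constraints and $d\geq1$ an integer. An instance $I$ is {\em $d$-admissible} if every key-group of every $R^I$ has at most $b(R)$ tuples and, for every $R:X\to Y$ in $\Sigma$, each $X$-value occurs in $R^I$ with at most $d$ different $Y$-values. The problem $\cqa{Q,b,\Sigma,d}$ asks whether a given $d$-admissible instance is certain.
\end{definition}

Admissibility is first-order definable, so it does not matter whether it is promised or checked. Hardness for L is under first-order reductions. Hardness for NL and coNP is under logspace reductions.

\subsection{The Coupling Graph}

A set $N\subseteq V$ is {\em closed} under $X\to Y$ if $X\subseteq N$ implies $Y\subseteq N$. We apply this to the members of $\Sigma$ and to the {\em key dependencies} $\key(R)\to\vars(R)$. Let $R^*$ be the closure of $\key(R)$ under all key dependencies, and let $R^+$ be its closure under the key dependencies of the atoms other than $R$. Two atoms are {\em source-equivalent} if $R^*=S^*$.

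Two variables are adjacent if they occur in a common atom. Connected sets of variables and their components refer to this adjacency. A set of variables {\em meets} an atom $S$ if it intersects $\vars(S)$.

\begin{definition}[Region, Coupling]
The {\em region} $A_R$ of an inconsistent atom $R$ is the component of $V\setminus R^+$ that contains $\vars(R)\setminus R^+$. It is empty if $\vars(R)\subseteq R^+$. We say that $R$ {\em attacks} an atom $S\neq R$ if $A_R$ meets $S$. Two inconsistent atoms are {\em coupled} if they attack each other.
\end{definition}

These are the attacks of~\cite{KW17}. For binary atoms with simple keys, coupling and source-equivalence are the notions defined in the introduction of~\cite{KS14}. For a set $\mT$ of inconsistent atoms, let $A_\mT=\bigcup_{R\in\mT}A_R$. The next lemma collects basic properties of attacks; part (b) is a form of~\cite[Lemma~3]{KW17}.

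\begin{lemma}
\label{lem:regions}
Let $R$ be inconsistent and $S\neq R$.
\begin{enumerate}
\item[(a)] If $A_R$ meets $S$, then $\vars(S)\subseteq A_R\cup R^+$ and $A_R$ meets $\key(S)$. Hence $V\setminus A_R$ is closed under the key dependencies of all atoms other than $R$.
\item[(b)] If $S$ is inconsistent, $R$ attacks $S$, and $S$ does not attack $R$, then $A_S\subsetneq A_R$.
\item[(c)] For every nonempty set $\mT$ of inconsistent atoms, the coupling graph restricted to $\mT$ has a component $\mA$ such that no atom of $\mT\setminus\mA$ attacks an atom of $\mA$. We call $\mA$ an {\em initial component} of $\mT$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inclusion holds because $A_R$ is a component of $V\setminus R^+$. If $\key(S)$ missed $A_R$, it would lie in $R^+$, and then so would $\vars(S)$.

(b) By (a), $\key(S)\not\subseteq R^+$, so the computation of $R^+$ never uses the dependency of $S$. The computation starts outside $A_S$, so by (a) it stays outside $A_S$. Thus $A_S$, if nonempty, is a connected subset of $V\setminus R^+$ that contains a variable of $S$. This gives $A_S\subseteq A_R$. The inclusion is strict since only $A_R$ meets $\key(S)$.

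(c) Choose $R\in\mT$ with $|A_R|$ maximum, and let $\mA$ be its component. Suppose that $S\in\mT\setminus\mA$ attacks $T\in\mA$. These atoms are not coupled, so $A_T\subsetneq A_S$ by (b). Hence $S$ also attacks every neighbor of $T$ in $\mA$. Following a path from $T$ to $R$ gives $A_R\subsetneq A_S$, a contradiction.
\end{proof}

We use one earlier result on consistent query answering as a black box.

\begin{theorem}[Koutris and Wijsen~\cite{KW19}]
\label{th:kw}
If all inconsistent atoms of a query without self-joins are source-equivalent, then certainty is in L, even when their key-groups are unbounded.
\end{theorem}

This is a special case of~\cite[Theorem~3]{KW19}, which permits consistent atoms and gives membership in L whenever no cycle of attacks contains a strong attack. An attack of $R$ on $S$ is strong if $\key(S)\not\subseteq R^*$, and consistent atoms attack nothing. An empty key can be simulated there by a constant.

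\subsection{Frugal Repairs}

Variables that lie outside all regions can be given their values before the repair is chosen. This principle is due to Wijsen~\cite{W12}; see also~\cite[Lemma~8]{KW17}. We prove the form that we need, using a repair that is frugal~\cite{KS14,KW17} for these variables.

\begin{lemma}
\label{lem:frugal}
Let $\mT$ be a set of inconsistent atoms and $X\subseteq V\setminus A_\mT$. Suppose that all relations of $I$ outside $\mT$ satisfy their keys. If $I\vDash Q$, then there is a valuation $a$ of $X$ such that every repair has an answer extending $a$.
\end{lemma}

\begin{proof}
Let $M$ be inclusion-minimal among the sets $\Pi_X Q^f(r)$, where $r$ ranges over repairs. Then $M\neq\emptyset$. Given a repair $s$, choose a repair $r$ with $\Pi_XQ^f(r)=M$ and $|r\setminus s|$ minimum. It suffices to show that $Q^f(r)\subseteq Q^f(s)$.

Suppose that $t\in Q^f(r)$ and $t(R)\notin s$. Then $R\in\mT$. Obtain $r'$ from $r$ by replacing $t(R)$ with the tuple of $s$ that has the same key. Let $t'$ be an answer on $r'$ that uses the new tuple. The valuations $t,t'$ agree on $\key(R)$. They therefore agree on $R^+$, since $r$ and $r'$ coincide outside $R$.

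Let $t''$ equal $t$ on $A_R$ and $t'$ elsewhere. It agrees with $t$ on $R$ and on every atom that meets $A_R$, and with $t'$ on all other atoms. So $t''\in Q^f(r)$ and $t''[X]=t'[X]$. Hence $\Pi_XQ^f(r')\subseteq M$, and equality holds by minimality. But $r'$ is closer to $s$ than $r$, a contradiction.
\end{proof}

\section{The Tetrachotomy Theorem}
\label{sec:theorem}

Under degree constraints, components of the coupling graph are replaced by the following notion.

\begin{definition}[Knot]
A set $\mK$ of at least two inconsistent atoms is a {\em knot} if it induces a connected subgraph of the coupling graph and there is a set $U\subseteq V$, called a {\em support}, such that:
\begin{enumerate}
\item[(K1)] $U$ is connected and $U\subseteq A_\mK$;
\item[(K2)] $U$ meets $\key(R)$ for every $R\in\mK$;
\item[(K3)] $V\setminus U$ is closed under $\Sigma$ and under all key dependencies.
\end{enumerate}
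A knot is {\em mixed} if two of its atoms are not source-equivalent. Its {\em weight} is $\sum_{R\in\mK}(b(R)-1)$.
\end{definition}

In our hard instances, the support consists of the variables that take unboundedly many values.

\begin{theorem}[Tetrachotomy Theorem]
\label{th:main}
For every $(Q,b,\Sigma)$ there is $d_0$ such that, for all $d\ge d_0$, the problem $\cqa{Q,b,\Sigma,d}$ is
\begin{enumerate}
\item in FO, if there is no knot;
\item L-complete, if there is a knot but no mixed knot;
\item NL-complete, if there is a mixed knot and every mixed knot has weight $2$;
\item coNP-complete, if there is a mixed knot of weight at least $3$.
\end{enumerate}
The upper bounds hold for all $d\geq1$. In case 4 with $d\geq d_0$, the Exponential Time Hypothesis excludes running time $2^{o(n)}$ on instances with $n$ tuples.
\end{theorem}

\begin{example}
Let $Q_4=R(\ul{x},y,u),\,S(\ul{y},x),\,T(\ul{z},u)$, with all bounds equal to $2$. The regions are
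\[
A_R=\{y,u,z\},\qquad A_S=\{x,u,z\},\qquad A_T=\{x,y,u\}.
\]
Any two atoms are coupled, and only $R,S$ are source-equivalent. This query exhibits all four cases.
\begin{itemize}
\item If $\Sigma=\emptyset$, then $\{R,S,T\}$ is a knot with support $V$, and the problem is coNP-complete.
\item If we lower $b(S)$ to $1$, the only knot is $\{R,T\}$, and the problem is NL-complete.
\item If instead we impose $T:\emptyset\to\{u\}$, every support avoids $u$. The only knot is $\{R,S\}$, with support $\{x,y\}$, and the problem is L-complete for large $d$.
\item If instead we impose $R:\emptyset\to\{x\}$, every support avoids $x,y,u$. There is no knot, and the problem is in FO.
\end{itemize}
\end{example}

Two special cases deserve mention. First, let $\Sigma=\emptyset$. Then every connected set $\mK$ of at least two atoms in the coupling graph is a knot, with support $A_\mK$. Indeed, the regions of coupled atoms $R,S$ both meet $S$, which gives (K1), and Lemma~\ref{lem:regions}(a) gives (K2) and (K3). Corollary~\ref{cor:groups} follows. If moreover every bound is $1$ or $\infty$, case 3 disappears and we recover the trichotomy of~\cite{KW17,KW19}.

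Second, consider bounded-degree databases, where $\Sigma$ consists of all constraints $R:\{x\}\to\vars(R)$. If $Q$ is connected and its keys are nonempty, the only possible support is $V$. A connected set of at least two atoms is then a knot exactly when its regions cover all variables. So $Q_1,Q_2,Q_3$ keep the complexities given in the introduction when $d$ is large. Now add the consistent atoms $T_1(\ul{x},w),T_2(\ul{z},w)$ to $Q_1$. The resulting query is coNP-complete on unrestricted instances, but it is in FO on bounded-degree instances, because $w$ lies in no region.

\section{The Algorithm}
\label{sec:upper}

Assume that no mixed knot has weight at least $3$. Let $\mathcal C$ be FO, L or NL, according to whether case 1, 2 or 3 of Theorem~\ref{th:main} holds. For a set $\mT$ of inconsistent atoms, let $\textsc{Cert}(\mT,d)$ be the certainty problem for $d$-admissible instances whose relations outside $\mT$ satisfy their keys. The upper bounds follow from the next statement, since membership in coNP is immediate in all cases.

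\begin{proposition}
\label{prop:upper}
For every $\mT$ and every $d\geq1$, the problem $\textup{\textsc{Cert}}(\mT,d)$ is in $\mathcal C$.
\end{proposition}

The proof is by induction on $|\mT|$. The query, its regions and its knots stay fixed throughout.

\subsection{Finding a Knot}
\label{sub:cases}

Let $\mT\neq\emptyset$ and $Z=V\setminus A_\mT$. Let $W$ be the closure of $Z$ under $\Sigma$ and the key dependencies of the atoms outside $\mT$. An atom meets at most one component of $V\setminus W$, so exactly one of the following holds:
\begin{enumerate}
\item[(I)] some $R\in\mT$ has $\key(R)\subseteq W$;
\item[(II)] there is no such atom, and the keys of $\mT$ meet at least two components of $V\setminus W$;
\item[(III)] a single component $U$ of $V\setminus W$ meets the key of every atom of $\mT$.
\end{enumerate}

\begin{lemma}
\label{lem:knot}
In case (III), every initial component $\mA$ of $\mT$ is a knot with support $U$.
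\end{lemma}

\begin{proof}
Condition (K2) is given. For (K3), consider a dependency $X\to Y$ of some atom, and suppose that $Y$ meets $U$. The variables of that atom lie in $U\cup W$. If $X$ missed $U$, it would lie in $W$. For a key dependency of $\mT$ this contradicts (III), and for any other dependency it gives $Y\subseteq W$.

The key of an atom of $\mA$ meets $U\subseteq A_\mT$. So it meets, inside $U$, the region of another atom of $\mT$, which must belong to $\mA$. Thus $|\mA|\ge2$ and $U$ meets $A_\mA$.

It remains to prove $U\subseteq A_\mA$. Otherwise, there are adjacent variables $x\in A_R$ and $y\in A_S\setminus A_\mA$, with $R\in\mA$ and $S\in\mT\setminus\mA$. Then $y\in R^+$. Since $S$ does not attack $R$, the computation of $R^+$ starts outside $A_S$, and it can reach $y$ only by using the dependency of $S$. Hence $\key(S)\subseteq R^+$.

Let $N$ be the closure of $\key(S)$ under the key dependencies of the atoms other than $R$ and $S$. Then $N\subseteq R^+$. Choose $T\in\mA$ coupled with $R$. The atom $T$ does not attack $S$, as otherwise Lemma~\ref{lem:regions}(b) would give $y\in A_T$. Moreover $\key(T)\not\subseteq N$, because $R$ attacks $T$. So the computation of $N$ starts outside $A_T$ and never uses the dependency of $T$, which gives $N\cap A_T=\emptyset$.

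Since $A_T$ meets $\key(R)$, we obtain $\key(R)\not\subseteq N$, and therefore $S^+=N\subseteq R^+$. The connected set $A_R\cup\{y\}$ thus avoids $S^+$ and meets $A_S$, so it lies in $A_S$. But then $S$ attacks $R$, a contradiction.
\end{proof}

\subsection{The Recursive Algorithm}

We now prove Proposition~\ref{prop:upper}. If $\mT=\emptyset$, we evaluate $Q$ on $I$. Otherwise we follow the three cases above.

Cases (I) and (II) begin with the same step. For a valuation $a$ of $Z$, obtain $I_a$ from $I$ by deleting every key-group that contains a tuple disagreeing with $a$. Then
\[
I\vDash Q\iff I_a\vDash Q\text{ for some }a .
\]
Indeed, every repair of $I$ contains a repair of $I_a$. Conversely, take $a$ from Lemma~\ref{lem:frugal}. Any repair of $I_a$ extends to a repair of $I$ by tuples that disagree with $a$, and an answer extending $a$ uses none of them.

It therefore suffices to decide whether $J=I_a$ is certain. Let $\Omega=\Pi_WQ^f(J)$. All answers on $J$ agree on $Z$, and each step in the computation of $W$ multiplies the number of their projections by at most $d$. Hence $|\Omega|\le k$, where $k=d^{|V|}$.

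\introparagraph{Case (I)}
At most $k$ key-groups of $R$ contain a tuple used by an answer on $J$. Delete the other key-groups of $R$. Then $J$ is certain if and only if every choice of one tuple from each remaining key-group of $R$ gives a certain instance. This is a universal quantification over at most $k$ tuples, followed by a call to $\textsc{Cert}(\mT\setminus\{R\},d)$.

\introparagraph{Case (II)}
Let $U_1,\dots,U_m$ be the components of $V\setminus W$. Let $Q^{(i)}$ consist of the atoms that meet $U_i$, and let $W_i=\vars(Q^{(i)})\cap W$. The remaining atoms form $Q^{(0)}$. They have all their variables in $W$ and do not belong to $\mT$.

For a repair $r_i$ of the relations of $Q^{(i)}$, let $B_i(r_i)$ be the set of members of $\Pi_{W_i}\Omega$ that extend to an answer of $Q^{(i)}$ on $r_i$. Call a sequence $(B_1,\dots,B_m)$ with $B_i\subseteq\Pi_{W_i}\Omega$ {\em blocking} if no $\omega\in\Omega$ has $\omega[W_i]\in B_i$ for all $i$. A repair falsifies $Q$ exactly when its sequence $(B_i(r_i))_i$ is blocking. So $J\not\vDash Q$ if and only if there are a maximal blocking sequence and repairs $r_i$ with $B_i(r_i)\subseteq B_i$ for all $i$.

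Fix a maximal blocking sequence and an index $i$. To test whether $r_i$ exists, we build an instance $J_i$. It keeps the relations of $Q^{(0)}$ and $Q^{(i)}$. For every other $j$ and every $\beta\in B_j$, extend $\beta$ by giving each variable of $U_j$ the value $\beta$ itself. The relations of $Q^{(j)}$ in $J_i$ are the projections of these valuations.

Every key in $Q^{(j)}$ meets $U_j$, by the definition of $W$ and the failure of (I). So the new relations satisfy their keys, and each has at most $k$ tuples. Since $U_j$ is connected, the answers of $Q^{(j)}$ on them project exactly to $B_j$.

Consider the repair of $J_i$ given by $r_i$. The $W$-projection of any of its answers belongs to $\Omega$, because every member of $B_j$ extends to an answer of $Q^{(j)}$ on $J$. Hence this repair falsifies $Q$ if and only if replacing $B_i$ with $B_i(r_i)$ leaves the sequence blocking. By maximality, this happens if and only if $B_i(r_i)\subseteq B_i$. We conclude that
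\[
J\not\vDash Q\iff\text{some maximal blocking sequence has }J_i\not\vDash Q\text{ for all }i.
\]
Each test is a call to $\textsc{Cert}(\mT\cap Q^{(i)},k)$, and $\mT\cap Q^{(i)}\subsetneq\mT$.

\introparagraph{Case (III)}
Let $\mA$ be an initial component of $\mT$, and let $X=\vars(\mA)$. By Lemma~\ref{lem:knot}, $\mA$ is a knot, so $\mathcal C$ is L or NL. Let $P$ be the set of valuations $a$ of $X$ such that $a(R)\in R^I$ for all $R\in\mA$, and such that replacing each of these relations with $\{a(R)\}$ gives a certain instance. We compute $P$ by calls to $\textsc{Cert}(\mT\setminus\mA,d)$.

The set $X$ avoids $A_{\mT\setminus\mA}$. Applying Lemma~\ref{lem:frugal} after fixing a repair of the relations of $\mA$, we obtain
\begin{equation}
\label{eq:P}
I\vDash Q\iff\text{every repair of the relations of $\mA$ contains $a(\mA)$ for some $a\in P$.}
\end{equation}

If $\mA$ is mixed, then $\mathcal C=\mathrm{NL}$ and $\mA$ consists of two atoms with bound $2$. Each of their key-groups is a boolean variable or a forced choice, and each $a\in P$ forbids one pair of choices. So~\eqref{eq:P} states that a 2CNF formula is unsatisfiable, which can be tested in NL.

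Suppose that $\mA$ is not mixed. Its keys may determine each other through atoms outside $\mA$, and we need to retain those dependencies. For $Y\subseteq X$, let $\widehat Y$ be the closure of $Y$ under the key dependencies of $Q\setminus\mA$. All members of $P$ extend to answers of $Q\setminus\mA$ on any one fixed repair of its relations. Hence $P$ satisfies the functional dependency $Y\to\widehat Y\cap X$.

Form a query $Q'$ from the atoms of $\mA$ and the following consistent atoms: one on $X$, with key $X$, that holds $P$; and, whenever $\widehat Y\cap X\neq Y$, one on $\widehat Y\cap X$, with key $Y$, that holds the projection of $P$. Then~\eqref{eq:P} is the certainty problem for $Q'$.

Let $Y$ be the closure in $Q'$ of $\key(R)$, where $R\in\mA$. Then $\widehat Y\cap X=Y$, so $\widehat Y$ is closed under all key dependencies of $Q$. It therefore contains $R^*$, and $Y$ contains every key of $\mA$. Thus the inconsistent atoms of $Q'$ are source-equivalent, and Theorem~\ref{th:kw} decides~\eqref{eq:P} in L.

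\introparagraph{Complexity}
The recursion has constant depth. Cases (I) and (II) quantify over a constant number of values, since $a$, the chosen tuples and the sets $B_i$ all have constant size. Their recursive instances are first-order interpretations of $I$ with these values as parameters. (The values $\beta$ are tuples of fixed length.) Both cases therefore preserve membership in FO, L and NL. Case (III) occurs only if there is a knot. It preserves membership in L by composition, and in NL because NL is closed under complement~\cite{Imm88,Sze88}. This proves Proposition~\ref{prop:upper}.

\subsection{Deciding the Criterion}

\begin{proposition}
The case of Theorem~\ref{th:main} that applies to $(Q,b,\Sigma)$ can be found in polynomial time.
\end{proposition}

\begin{proof}
Run the recursion on sets of atoms alone, starting with all inconsistent atoms, and output $\mA$ whenever case (III) occurs. Each step passes to disjoint proper subsets, so this takes polynomial time. Every output is a knot.

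Conversely, let $\mK\subseteq\mT$ be a knot with support $U'$. By (K1) and (K3), $W\subseteq V\setminus U'$, so $U'$ lies in one component of $V\setminus W$. In cases (I) and (II), $\mK$ therefore passes intact to a recursive call. In case (III), it is contained in $\mA$ or disjoint from $\mA$. So every knot is contained in an output. Enlarging a knot preserves mixedness and does not lower its weight, so it suffices to inspect the outputs.
\end{proof}

\section{The Hard Cases}
\label{sec:lower}

Fix a knot $\mK$ with support $U$. All three lower bounds come from one construction.

\begin{proposition}
\label{prop:lower}
Consider the following classes of CNF formulas with nonempty clauses:
\begin{enumerate}
\item[(A)] clauses have at most two literals, and each variable occurs at most once with each sign;
\item[(B)] clauses have at most two literals, and each variable occurs exactly twice positively and once negatively;
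\item[(C)] as in (B), but clauses have at most three literals.
\end{enumerate}
For (B), assume that $\mK$ is mixed. For (C), assume that it is mixed and has weight at least $3$. For each class there are a constant $d_0$ and a logspace map from formulas $\varphi$ to $d_0$-admissible instances $I$ with $O(|\varphi|)$ tuples, such that $I\vDash Q$ if and only if $\varphi$ is unsatisfiable. For (A), the map is first-order.
\end{proposition}

We first explain why this completes the proof of Theorem~\ref{th:main}. Given the edges of a directed path and two distinct vertices $s,t$, deciding whether $s$ precedes $t$ is L-complete under first-order reductions~\cite{Ete97}. Take the clauses $x_s$ and $\neg x_t$, and the clause $\neg x_u\vee x_v$ for each edge $(u,v)$ with $u\neq t$ and $v\neq s$. This formula is in class (A), and it is unsatisfiable exactly when $s$ precedes $t$.

Unsatisfiability is NL-complete for 2CNF~\cite{JLL76} and coNP-complete for 3CNF. To reach the classes (B) and (C), give each occurrence of a variable its own copy, link the copies by a cycle of implications, and reverse the sign of each copy whose original occurrence is negative. The size grows linearly, so the sparsification lemma~\cite{IPZ01} also gives the stated exponential lower bound.

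The rest of the section proves Proposition~\ref{prop:lower}. We turn $\varphi$ into a graph with edges labeled by atoms of $\mK$. Its vertices, called {\em points}, will be the answers, and its edges will describe their conflicts.

\subsection{The Labeled Graph}

In case (A), first add a unit clause for each missing occurrence, so that every variable occurs exactly once with each sign. We call these clauses {\em void}. They are treated as ordinary clauses until the last step of the proof, where we disable them.

\introparagraph{Choosing the atoms}
In case (A), let $F_0,G_0\in\mK$ be any coupled atoms, and let $D=\emptyset$. In the other cases, $\mK$ is connected and mixed, so it contains coupled atoms $F_0,G_0$ with $\key(G_0)\not\subseteq F_0^*$. Let $D$ be the component of $V\setminus F_0^*$ that meets $G_0$. Then $D$ is connected and does not meet $F_0$. As in Lemma~\ref{lem:regions}(a), if $D$ meets an atom then it meets its key.

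In cases (A) and (B), let $F=F_0$ and $G=G_0$. In case (C), if some $G\in\mK$ has $b(G)\ge3$, let $F\in\mK$ be coupled with it. Otherwise $|\mK|\ge3$, and some $F\in\mK$ is coupled with two distinct atoms $G,H\in\mK$. If $G,H$ are not coupled, name them so that $G$ does not attack $H$.

\introparagraph{Hubs}
Each clause and each variable of $\varphi$ has its own {\em hub}, a small set of points with coordinates $(i,j)$. An {\em $n$-line} is the hub $\{(0,0),\dots,(n-1,0)\}$.

A clause with $n$ literals receives an $n$-line if $n\le b(G)$. In the remaining case $n=3$ and $H$ is defined. The clause then receives the {\em corner} $\{(0,0),(1,0),(0,1)\}$ if $G,H$ are coupled, and the {\em square} $\{0,1\}^2$ otherwise. Two points of a clause hub that differ only in $i$ are joined by an edge labeled $G$. Two that differ only in $j$ are joined by an edge labeled $H$. The {\em inner labels} are $G$ for a line, and $G,H$ for a corner or square. The {\em exit label} is $F$. Every point except $(1,1)$ is a {\em port}, and the ports correspond to the literals of the clause.

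A variable receives a line with inner label $G_0$ and exit label $F_0$; any two of its points are joined by an edge labeled $G_0$. The point $(0,0)$ is the port of the negative occurrence, and the other points are the ports of the positive occurrences. In case (A) this is a $2$-line. In cases (B) and (C) it is a $3$-line, which we call a {\em fork}.

In every hub, each inner label is coupled with the exit label.

\introparagraph{Wires}
For each occurrence of a variable in a clause, join the two corresponding ports by a path through new points, called a {\em wire}. All wires carry the same sequence of edge labels, read from the variable to the clause. To obtain it, take a closed walk from $F_0$ in the coupling graph on $\mK$ that visits every atom. Repeat it many times, and then follow a path to $F$. Thus consecutive labels are coupled, and each edge leaving a hub has the exit label of that hub.

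For $R\in\mK$, an {\em $R$-cell} is a connected component of the graph after all edges labeled $R$ are removed. There is a constant $m$, independent of the number of repetitions, such that any $m$ consecutive labels of a wire include all of $\mK$. Once wires have at least $m$ edges, every cell therefore has at most $\ell=4+3m$ points. We fix the number of repetitions so that wires have more than $2\ell|Q|$ edges.

The {\em spider} of a hub consists of the hub and its wires, without their far endpoints. These truncated wires are its {\em legs}. The following facts are immediate.
\begin{itemize}
\item All points within distance $\ell|Q|$ of a given point lie in one spider.
\item Every edge of a leg is a bridge of the spider.
\item A hub is a cell for its exit label. Two of its points share a cell for the first inner label exactly when they have the same $i$, and for the second exactly when they have the same $j$. They share all other cells.
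\end{itemize}

\introparagraph{Colors}
Color a hub point by its coordinates, the shape of its hub, and whether the hub belongs to a variable or a clause. Color an interior point of a wire by the colors of the two ends and its distance from the variable end. The number of colors is independent of $\varphi$, and the points of a spider have distinct colors.

The color of a cell is the set of colors of its points. Hence two $R$-cells that lie in one spider and have the same color are equal.

\subsection{The Instance}

In a fork, the point $(0,0)$ has the two {\em marks} $0$ and $1$, the point $(1,0)$ has mark $0$, and the point $(2,0)$ has mark $1$. Every point outside the forks has mark $0$. For a point $p$ with mark $\epsilon$, define a valuation $t_{p,\epsilon}$. The value $t_{p,\epsilon}(x)$ is a list with the following entries:
\begin{itemize}
\item for each $R\in\mK$ with $x\in A_R$: the $R$-cell of $p$ if $x\in U$, and only its color if $x\notin U$;
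\item the mark $\epsilon$, if $x\in D$.
\end{itemize}
The instance $I$ consists of the tuples $t_{p,\epsilon}(S)$, for all marked points and all atoms $S$ of $Q$.

\begin{lemma}
\label{lem:agree}
Let $X\subseteq V$ meet $U$. Then $t_{p,\epsilon}$ and $t_{p',\epsilon'}$ agree on $X$ if and only if $p,p'$ share their $R$-cell for every $R\in\mK$ whose region meets $X$, and $\epsilon=\epsilon'$ in case $D$ meets $X$. If $X$ misses $U$, the same holds with colors of cells in place of cells.
\end{lemma}

\begin{proof}
Only the forward direction of the first claim needs an argument. By (K1), a variable of $X\cap U$ records some cell, which $p$ and $p'$ must share. All cells of $p$ and $p'$ then lie within distance $2\ell$ of $p$, and hence in one spider. There, equal colors imply equal cells.
\end{proof}

The instance satisfies the degree constraints. Consider $S:X\to Y$ in $\Sigma$. If $Y$ misses $U$, then there are only constantly many $Y$-values. Otherwise $X$ meets $U$ by (K3), so an $X$-value determines a cell and comes from at most $2\ell$ marked points. Hence $\Sigma$ holds with a bound $d_0$ that is independent of $\varphi$.

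\subsection{Answers and Key-Groups}

We must show that tuples from different points cannot join into an unintended answer. The main step is an intersection property of cells.

\begin{lemma}
\label{lem:helly}
For each $R\in\mK$ let $c_R$ be an $R$-cell, and suppose that all these cells lie in one spider. Suppose that each $c_R$ has a point that lies in $c_S$ for every $S\in\mK$ coupled with $R$. Then all the cells have a common point.
\end{lemma}

\begin{proof}
Let $E$ be the exit label of the hub. If an edge of a leg has label $R$, then $c_R$ lies entirely on one side of it. Call the edge {\em outward} if this is the side away from the hub.

The cells of coupled atoms intersect, so the edge that precedes an outward edge on its leg is also outward. The first edges of all legs have label $E$, so at most one leg has outward edges. Observe also that if no edge labeled $R$ is outward, then $c_R$ meets the hub. If in addition $R$ is not an inner label, then $c_R$ contains the hub.

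Suppose that there is no outward edge. Then $c_E$ is the hub. By hypothesis, one of its points lies in $c_S$ for all inner labels $S$, and by the observation this point lies in all other cells as well.

Otherwise, let $p$ be the far endpoint of the last outward edge. We show that $p\in c_R$ for every $R$. If $R$ labels an outward edge, then $c_R$ lies beyond the last such edge, but not beyond the next edge labeled $R$ on that leg. So it contains $p$.

If $R$ labels no outward edge, it suffices to show that $c_R$ contains the port of the leg. This follows from the observation when $R$ is not an inner label. When $R$ is an inner label, $c_R$ meets the hub and also meets $c_E$, which lies further along the leg. Being connected, it contains the port.
\end{proof}

\begin{lemma}
\label{lem:answers}
The answers on $I$ are exactly the valuations $t_{p,\epsilon}$.
\end{lemma}

\begin{proof}
These valuations are answers by construction. Conversely, let $t$ be an answer. For each atom $S$, choose a marked point $(p_S,\epsilon_S)$ that produces the tuple $t(S)$.

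If two atoms share a variable of $U$, their chosen points share a cell. Since $U$ is connected, the points chosen for the atoms that meet $U$, together with all their cells, lie within distance $\ell|Q|$ of one point. So they lie in one spider.

Fix $R\in\mK$. For $x\in A_R$, the value $t(x)$ determines the color of an $R$-cell. Adjacent variables of $A_R$ determine the same color, so this color is constant on $A_R$. Consequently the points $p_S$, for the atoms $S$ that meet both $U$ and $A_R$, all lie in the same $R$-cell $c_R$.

By (K2), every atom of $\mK$ meets $U$. So $p_R$ lies in $c_R$ and in $c_S$ for each $S\in\mK$ that attacks $R$. Lemma~\ref{lem:helly} gives a point $p$ common to all the cells. Every cell or color recorded by $t$ is then that of $p$.

If $D=\emptyset$, this shows that $t=t_{p,0}$. Otherwise $D$ is connected and meets $G_0$, so all its variables record the mark $\epsilon=\epsilon_{G_0}$. Both $p$ and $p_{G_0}$ lie in $c_{F_0}\cap c_{G_0}$. If $c_{F_0}$ is a fork, this forces $p=p_{G_0}$. If not, neither point lies in a fork, and $\epsilon=0$. In both cases $\epsilon$ is a mark of $p$, and $t=t_{p,\epsilon}$.
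\end{proof}

\begin{lemma}
\label{lem:groups}
The key-groups of $I$ with more than one tuple are the following.
\begin{enumerate}
\item For a wire edge labeled $R$, the two $R$-tuples of its endpoints.
\item For an $n$-line with $n\geq2$ that is not a fork, the $n$ tuples of its inner label.
\item For a fork and each mark $\epsilon$, the $G_0$-tuples of its two points with mark $\epsilon$.
\item For a corner, the $G$-tuples of $(0,0),(1,0)$, and the $H$-tuples of $(0,0),(0,1)$.
\item For a square, one $H$-group with a tuple for each value of $j$, and for each $j$ the $G$-tuples of $(0,j),(1,j)$. The two $G$-groups may coincide.
\end{enumerate}
The tuples of each group are produced only by points of the corresponding edge or hub.
\end{lemma}

\begin{proof}
Let $R\notin\mK$. Each of the sets $U$, $D$ and $A_S$ with $S\in\mK$ meets $\key(R)$ if it meets $R$. By Lemma~\ref{lem:agree}, $R^I$ satisfies its key.

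Let $R\in\mK$. Its key meets $U$. By Lemmas~\ref{lem:regions}(a) and~\ref{lem:agree}, two marked points give $R$-tuples with the same key exactly when
\begin{itemize}
\item[$(*)$] they share their $S$-cell for every $S\in\mK$ that attacks $R$, and have the same mark if $D$ meets $R$.
\end{itemize}
The tuples are equal exactly when the points also share their $R$-cell.

Suppose that $p,p'$ give distinct $R$-tuples with the same key. They share a cell, so they and their cells lie in a spider. A shortest path between them in this spider contains an edge $e$ labeled $R$. By $(*)$, it contains no wire edge whose label is coupled with $R$, since such an edge is a bridge.

If $e$ lies in the hub, then $R$ is an inner label and is coupled with the exit label. So the path stays in the hub. If $e$ is a wire edge, the path contains no adjacent wire edge. Nor does it contain an adjacent hub edge. In that case $R$ would be the exit label, and $p,p'$ would be attached to the hub at distinct points. They would then lie in different cells for some inner label, contrary to $(*)$. So the path is $e$ alone.

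Thus $R$-tuples conflict only across a wire edge labeled $R$, or inside a hub with inner label $R$. A point belongs to at most one such edge or hub. The endpoints of a wire edge labeled $R$ do conflict: they differ only in their $R$-cell, and a mark $1$ can be involved only if $R=F_0$, which $D$ does not meet. This gives item 1.

Items 2--5 follow by applying $(*)$ to the coordinates and marks in each hub. For the fork we use that $D$ meets $G_0$, for the corner that $G,H$ attack each other, and for the square that $G$ does not attack $H$. Finally, a point that produces a tuple of one of these groups conflicts with a point that produces another. So it belongs to the same edge or hub.
\end{proof}

All these groups have two tuples, except for a $3$-line of a clause, which is used only when $b(G)\ge3$. Hence $I$ is $d_0$-admissible.

\subsection{Correctness of the Reduction}

By Lemma~\ref{lem:groups}, a repair makes independent choices on the wire edges and in the hubs. Each wire edge {\em picks} the endpoint whose tuple is kept. Call a hub point {\em exposed} if, for one of its marks, all its tuples for the inner labels are kept. By Lemma~\ref{lem:answers}, the repair falsifies $Q$ exactly when
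\begin{enumerate}
\item[(i)] no interior point of a wire is picked by both of its edges, and
\item[(ii)] every exposed point is a port that is not picked by its wire edge.
\end{enumerate}

In a clause hub, every repair exposes some point, and each port can be made the only exposed point. This is clear for a line. In a square, the $H$-group selects $j$, and the corresponding $G$-group selects $i$. In a corner, $(1,0)$ is exposed when the $G$-group selects it, $(0,1)$ is exposed when the $H$-group selects it, and $(0,0)$ is exposed when neither happens.

In a variable hub, the negative port is exposed or all positive ports are exposed. One can leave the negative port unexposed, and one can instead leave all positive ports unexposed.

Suppose that $\varphi$ has a satisfying assignment. On the wire of a true literal, let every edge pick the endpoint nearer to the variable. On the wire of a false literal, let every edge pick the endpoint nearer to the clause. In each variable hub, leave the ports of the true literals unexposed. In each clause hub, expose only the port of one true literal. Conditions (i) and (ii) hold, so $I\not\vDash Q$.

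Conversely, take a repair that falsifies $Q$. Each clause hub has an exposed point, which by (ii) is a port that is not picked. By (i), every edge of its wire then picks the endpoint nearer to the variable. So the port of this literal in the variable hub is picked. By (ii), no variable hub has both its negative port and a positive port picked. We can therefore make all literals with picked variable ports true, and this satisfies $\varphi$.

It remains to disable the void clauses in case (A). Let $p$ be the single point of such a hub. Its $F$-cell is $\{p\}$ and $F$ attacks $G$, so no other point produces the tuple $t_{p,0}(G)$. This tuple is alone in its key-group. Deleting it removes the answer $t_{p,0}$, and it preserves all other answers, all other key-groups and admissibility. Condition (ii) then no longer applies to $p$, and the argument above goes through with the void clauses ignored.

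The construction replaces each variable, clause and occurrence by a fixed finite graph. A cell can be named by the hub that it meets, or else by the wire that contains it, together with an index from a fixed finite set. Each tuple thus depends on a bounded neighborhood in $\varphi$. The map has linear size and is computable in logspace. In case (A), where the ports are determined by the signs and positions of the literals, it is first-order. This proves Proposition~\ref{prop:lower}, and with it Theorems~\ref{th:main} and~\ref{th:intro}.

\section{Related Work}
\label{sec:related}

Fuxman and Miller~\cite{FM07} began the classification of conjunctive queries under primary keys and proved that $Q_1$ is coNP-hard. Kolaitis and Pema~\cite{KP12} classified queries with two atoms and no self-joins, and Wijsen~\cite{W12} introduced attack graphs. Koutris and Suciu~\cite{KS14} settled the case of simple keys and introduced relations that are declared consistent. The closest result to ours is the trichotomy of Koutris and Wijsen~\cite{KW17,KW19}, which covers $\Sigma=\emptyset$ and bounds in $\{1,\infty\}$. Figueira et al.~\cite{FPSS23} gave a uniform fixpoint algorithm for its tractable cases. NL-completeness does not occur in that trichotomy, although it occurs for path queries with self-joins~\cite{KOW21}.

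Restrictions on the instance were studied by Hankala et al.~\cite{HHMM24}. They note that $Q_1$ is hard with key-groups of size three, and they give algorithms parameterized by treewidth. Hannula~\cite{Han26} studies combined complexity under restrictions on the query. We know of no earlier classification of queries by key-group size or under degree constraints. Such constraints are well established in the study of join evaluation~\cite{ANS17}.

Several ingredients of our proofs have earlier sources. Giving a variable a value according to the closures that contain it is the idea behind the labelings of~\cite{KS14} and the valuations of~\cite{KW17}. Those reductions violate the keys of two relations, while ours uses an entire knot. Recording implied dependencies as consistent atoms, as in case (III), follows the f-closure of~\cite{KS14} and the saturation of~\cite{KW19}. Encoding a formula by the orientations of edges is familiar from constraint logic~\cite{HD05}.

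\section{Conclusion}
\label{sec:conclusion}

We have classified consistent query answering for boolean conjunctive queries without self-joins under bounds on key-groups and degrees. The classification is exact in the key-group bounds. For degree constraints, the lower bounds require $d\geq d_0$, where $d_0$ depends on the query. Some threshold is necessary, since $d=1$ can force every relation to be consistent. The complexity for small $d$ remains open, as does the extension to queries with self-joins.

\appendix

\section{Simplifying the Atoms}
\label{sec:simplify}

Constants and repeated variables can be removed in the usual way, without affecting the bounds. Replace an atom $R$ with an atom $R'$ on its distinct variables, whose key consists of the variables in the key positions of $R$. Degree constraints on $R$ are understood as constraints on the tuples that match the atom.

Given an instance, delete every key-group of $R$ that contains a tuple not matching the atom. This preserves certainty, because a repair can always choose that tuple. Then project the remaining tuples to $R'$. Conversely, each tuple of $R'$ determines one matching tuple of $R$. Both translations are first-order and preserve admissibility. An atom left with no variables is a first-order test and can be checked separately.

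\end{document}
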